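\documentclass[12pt,a4paper]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title[Universality for supralinear networks]{A sharp tail condition for the universality of the mean-field equations of noisy supralinear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the thermodynamic limit of noisy networks of rate neurons whose nonnegative activation function grows like $x_+^p$, $p>1$. The synaptic weights are i.i.d.\ copies of $J/N+\sigma\xi/\sqrt N$, where $\xi$ is standardised and has more than two moments. Let $\alpha=4-2/p$. If $\PP(\xi>x)=o(x^{-\alpha})$, the network follows the Gaussian mean-field equations on every compact interval where they have a solution. If $\PP(\xi>x)\sim cx^{-\alpha}$, it follows them only up to a random time, at which the empirical correlation function exceeds any fixed level. We compute the limit law of this time. If $x^\alpha\PP(\xi>x)\to\infty$ and the initial activity is nonzero, this time tends to zero. For activation functions bounded away from zero, we also show that no moment of order less than $\alpha$ ensures the convergence of the empirical measure to the Gaussian mean-field limit. Our convergence theorem covers the ReLU function as well, on all time intervals.
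\end{abstract}
\maketitle
\noindent\textit{MSC2020 AMS classification: 60K35, 60G70, 92B20}

\section{Introduction}

The mean-field theory of Sompolinsky, Crisanti and Sommers \cite{SCS} replaces a large randomly connected network by one neuron with a self-consistent Gaussian input. It retains only the mean and the variance of the synaptic weights. We ask when this is legitimate if the firing rate does not saturate.

Ben Arous and Guionnet \cite{BG,G} justified the theory for bounded spins with Gaussian weights. Their method was adapted to neurons with a bounded sigmoid by Moynot and Samuelides \cite{MS} and by Cabana and Touboul \cite{CT}. Dembo, Lubetzky and Zeitouni \cite{DLZ} showed that the limit for bounded spins is the same for all weights with exponential tails. Arnese and Hu \cite{AH} obtained rates of convergence, and Touboul \cite{T} proved universality for bounded sigmoids and sub-Gaussian weights. For linear or globally Lipschitz interactions in related models, see \cite{DG,CCM}.

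Faugeras and Tanr\'e \cite{FT} described the limit dynamics through a Volterra equation, with weights of arbitrary mean. They tested universality numerically by comparing the empirical mean and correlation functions of a network with their predicted values. They also solved the equations numerically for the ReLU function, which their results do not cover, and observed an activity that seems to grow without bound.

Unbounded activation functions are common in neuroscience. Rectified power laws $x_+^p$ are a standard model of cortical neurons \cite{ARM}, and their mean-field theory was studied non-rigorously by Kadmon and Sompolinsky \cite{KS}. Measured synaptic weights, for their part, have long tails \cite{So}.

We show that these two features interact. We establish the mean-field limit for activation functions of any polynomial growth $p$. To our knowledge this is new for $p>1$ even with Gaussian weights. Universality then stops at the tail exponent $4-2/p$, strictly inside the class of weights with finite variance. The cause is a cascade: one exceptional synapse excites one neuron, and the activity is raised to the power $p$ at each step along a chain of strong synapses. At the critical exponent this cascade can be solved exactly.

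Section~\ref{s:model} presents the model and Section~\ref{s:results} the results. Section~\ref{s:mf} solves the mean-field equations. Section~\ref{s:row} contains three estimates on the input to one neuron, and Section~\ref{s:ident} uses them to identify the limit up to a stopping time. Sections~\ref{s:cascade}, \ref{s:critical} and \ref{s:example} prove the three theorems.

\section{The model}\label{s:model}

\subsection{Network of neurons}
The membrane potentials solve
\begin{equation}\label{network}
dX^i_t=\Big(-X^i_t+\sum_{j=1}^N J_{i\leftarrow j}f(X^j_t)\Big)dt+\lambda\,dB^i_t,
\qquad J_{i\leftarrow j}=\frac JN+\frac{\sigma\xi_{ij}}{\sqrt N},
\end{equation}
for $1\le i\le N$, where $J\in\R$ and $\sigma,\lambda>0$. The Brownian motions $B^i$, the initial conditions and the $\xi_{ij}$ are independent. The following assumptions are in force throughout.
\begin{itemize}
\item The $X_0^i$ have a common law $\mu_0$ with moments of all orders.
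\item The $\xi_{ij}$ are copies of a variable $\xi$ whose law does not depend on $N$, with $\E\xi=0$, $\E\xi^2=1$ and $\E|\xi|^r<\infty$ for some $r>2$.
\item For some $p>1$ and $C<\infty$,
\begin{equation}\label{F}
0\le f(x)\le C(1+x_+)^p,\qquad |f(x)-f(y)|\le C(1+|x|+|y|)^{p-1}|x-y|.
\end{equation}
\end{itemize}
The system has a unique solution up to a possible explosion time. We set
\[
\alpha=4-\frac2p .
\]

\subsection{Statement of the problem}
The mean-field equations are
\begin{equation}\label{mf}
\begin{cases}
dX_t=\big(-X_t+Jm_Q(t)+G_t\big)\,dt+\lambda\,dB_t,\qquad X_0\sim\mu_0,\\
m_Q(t)=\E f(X_t),\qquad K_Q(t,s)=\sigma^2\,\E[f(X_t)f(X_s)].
\end{cases}
\end{equation}
Here $G$ is a centred Gaussian process with covariance $K_Q$, the variables $G$, $X_0$, $B$ are independent, and $Q$ is the law of $X$. Proposition~\ref{p:mf} gives a unique solution on a maximal interval $[0,T_*)$. We fix $0<T<T_*$.

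The empirical counterparts are $\hat\mu_N=N^{-1}\sum_i\delta_{X^i}$ and
\[
m_N(t)=\frac1N\sum_jf(X^j_t),\qquad K_N(t,s)=\frac{\sigma^2}N\sum_jf(X^j_t)f(X^j_s).
\]
For a pair $\theta=(m,K)$ let $\|\theta\|_t=\sup_{[0,t]}|m|+\sup_{[0,t]^2}|K|$. For a function of one variable, $\|\cdot\|_t$ is the supremum norm on $[0,t]$. With $\theta_N=(m_N,K_N)$ and $\theta_Q=(m_Q,K_Q)$, we want to determine the \emph{breakdown time}
\[
\zeta_N^\varepsilon=T\wedge\inf\{t:\|\theta_N-\theta_Q\|_t\ge\varepsilon\},\qquad \varepsilon>0.
\]
The network cannot explode while $K_N(t,t)$ stays bounded, so it is defined on $[0,\zeta_N^\varepsilon]$.

\section{Results}\label{s:results}

\subsection{Earlier universality results}
Theorem 1.1 of \cite{DLZ} gives the almost sure convergence of $\hat\mu_N$ when $J=0$, $f(x)=x$, the spins are confined to a bounded interval and $\xi$ has an exponential moment. Theorem 4.1 of \cite{T} gives averaged convergence for bounded Lipschitz $f$ and sub-Gaussian $\xi$. For bounded $f$, the conjecture of Geman and Hwang, as formulated in \cite{T}, predicts that a finite variance suffices.

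\subsection{Statement of the results}

\begin{theorem}\label{t:univ}
Assume that $x^\alpha\PP(\xi>x)\to0$ as $x\to+\infty$. Then $\PP(\zeta^\varepsilon_N=T)\to1$ for every $\varepsilon>0$, and $\hat\mu_N\to Q$ weakly on $C([0,T])$, in probability.
\end{theorem}

A finite fourth moment therefore suffices for every $p$. The ReLU function satisfies \eqref{F} for $p$ arbitrarily close to $1$, and $T_*=\infty$ for it. This gives the following.

\begin{corollary}
For $f(x)=x_+$, the conclusions of Theorem~\ref{t:univ} hold for all $J$ and $T$ under the standing assumptions alone.
\end{corollary}

To describe the critical case, let $\I g(t)=\int_0^te^{-(t-s)}g(s)\,ds$. For a continuous path $x$ define
\begin{equation}\label{phi}
\varphi_0=\I(f\circ x),\quad \varphi_{k+1}=\I(\varphi_k^p),\quad
\Psi^k_t(x)=\|\varphi_k\|_t^{\,p^{-k}},\quad \Psi_t(x)=\lim_{k\to\infty}\Psi^k_t(x).
\end{equation}
Since $\|\I g\|_t\le\|g\|_t$, the sequence $\Psi^k_t$ is nonincreasing in $k$. Its limit is nondecreasing and right-continuous in $t$.

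\begin{theorem}\label{t:crit}
Assume that $f(x)/x^p\to1$ and $x^\alpha\PP(\xi>x)\to c\in(0,\infty]$ as $x\to+\infty$. Let $\varepsilon>0$ be arbitrary.
\begin{enumerate}
\item[(i)] If $c<\infty$, then $\zeta^\varepsilon_N$ converges in law to the variable $\zeta\in(0,T]$ given by
\begin{equation}\label{law}
\PP(\zeta>t)=\exp\big(-\kappa\,\E_Q[\Psi_t^\alpha]\big),\qquad
\kappa=\big(c\,\sigma^\alpha\,\Gamma(1-1/p)\big)^{p/(p-1)},
\end{equation}
for $0<t<T$. This probability lies strictly between $0$ and $1$. Moreover, for any level $M_1>\sup_{t\le T}K_Q(t,t)$,
\[
\big(T\wedge\inf\{t:K_N(t,t)\ge M_1\}\big)-\zeta_N^\varepsilon\to0\quad\text{in probability}.
\]
\item[(ii)] If $c=\infty$ and $\int f\,d\mu_0>0$, then $\zeta_N^\varepsilon\to0$ in probability.
\end{enumerate}
\end{theorem}

Suppose that $f(x)\sim x^p$, that the initial activity is nonzero, and that $x^\alpha\PP(\xi>x)$ has a limit in $[0,\infty]$. Then $(m_N,K_N)$ converges uniformly to $(m_Q,K_Q)$ in probability if and only if this limit is $0$. The condition has the same form as that of Lee and Yin for the edge of Wigner matrices \cite{LY}.

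Theorem~\ref{t:crit} concerns averages of unbounded functions. The exponent is also optimal for weak convergence.

\begin{theorem}\label{t:weak}
Assume that $f(x)/x^p\to1$ as $x\to+\infty$ and $\inf f>0$. For every $\alpha'\in(2,\alpha)$ there is a centred law of variance $1$ with $\E|\xi|^{\alpha'}<\infty$ such that, for every $T\in(0,T_*)$, $\hat\mu_N$ fails to converge to $Q$ in probability on $C([0,T])$.
\end{theorem}

\begin{remark}
The exponent can be guessed as follows. With a tail $x^{-\beta}$, the largest weight of the network has order $N^{2/\beta-1/2}$, and the largest weight leaving a given neuron has order $N^{1/\beta-1/2}$. A neuron at potential $x$ therefore drives another one to $N^{1/\beta-1/2}x^p$. Started from $x=N^{2/\beta-1/2}$, this iteration increases exactly when $\beta<\alpha$.
\end{remark}

\begin{remark}
We do not describe the network after the breakdown, and we do not prove that it explodes at finite $N$. The proofs use $\lambda>0$ in an essential way.
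\end{remark}

Dividing $X$ by $\lambda$ replaces $(f,\sigma,J)$ by $(\lambda^{-p}f(\lambda\,\cdot),\lambda^{p-1}\sigma,\lambda^{p-1}J)$ and leaves $\kappa\Psi_t^\alpha$ unchanged. We therefore take $\lambda=1$. We also decrease $r$ so that $2<r<\min(\alpha,3)$. ``With high probability'' means with probability tending to $1$ as $N\to\infty$.

\section{A Volterra representation of the mean-field equations}\label{s:mf}

We use the representation of \cite{FT}, in the form found in \cite{AH}. Write a continuous covariance as $K(t,s)=\langle a(t),a(s)\rangle$, with $a$ taking values in a Hilbert space. Set
\begin{equation}\label{H}
A_s=\int_0^sa(u)\otimes a(u)\,du,\quad \tilde a(s)=(\mathrm{Id}+A_s)^{-1}a(s),\quad H_K(t,s)=\langle a(t),\tilde a(s)\rangle .
\end{equation}
The derivative of $(\mathrm{Id}+A_s)^{-1}$ is $-\tilde a(s)\otimes\tilde a(s)$. Hence
\begin{equation}\label{chol}
K(t,s)=H_K(t,s)+\int_0^sH_K(t,u)H_K(s,u)\,du,\qquad s\le t.
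\end{equation}
If $|K|\le M$ then $|H_K|\le M$. By Gronwall's lemma, $K\mapsto H_K$ is Lipschitz on bounded sets for the supremum norms up to any given time.

Let $W$ be a Brownian motion independent of $X_0$. For $\theta=(m,K)$ define $X^\theta=X^\theta(X_0,W)$ by
\begin{equation}\label{Xtheta}
dX^\theta_t=\Big(-X^\theta_t+Jm(t)+\int_0^tH_K(t,s)\,dW_s\Big)dt+dW_t ,
\end{equation}
and let $Q^\theta$ be its law. By \eqref{chol}, the process $W_t+\int_0^t\int_0^uH_K(u,s)\,dW_s\,du$ has the same covariance as $B_t+\int_0^tG_u\,du$, where $G$ is independent of $B$ with covariance $K$. So \eqref{mf} is the fixed point equation for the map
\[
\Lambda\theta=\big(\E f(X_t^\theta),\ \sigma^2\E[f(X^\theta_t)f(X^\theta_s)]\big).
\]
For $\theta$ in a bounded set, all moments of $\|X^\theta\|_T$ are bounded. It\^o's isometry gives $\|X^\theta_t-X^{\theta'}_t\|_{L^2}\le C\int_0^t\|\theta-\theta'\|_s\,ds$. By \eqref{F} and H\"older's inequality we obtain, on bounded sets,
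\begin{equation}\label{lip}
\|\Lambda\theta-\Lambda\theta'\|_t\le C\int_0^t\|\theta-\theta'\|_s\,ds.
\end{equation}

\begin{proposition}\label{p:mf}
Equations \eqref{mf} have a unique solution with continuous $\theta_Q$ on a maximal interval $[0,T_*)$, and $T_*>0$. If $f$ grows at most linearly, then $T_*=\infty$.
\end{proposition}

\begin{proof}
Let $\pi_M(m,K)=(m\wedge M,\ \chi_t\chi_sK(t,s))$ with $\chi_t=1\wedge(M/K(t,t))^{1/2}$. This map preserves covariances and is Lipschitz on bounded sets. By \eqref{lip}, Picard iteration gives a unique fixed point of $\Lambda\circ\pi_M$ on any interval. Until its norm reaches $M$, it solves \eqref{mf} and agrees with any other solution. Let $M\to\infty$. If $f$ grows at most linearly, then $K_Q(t,t)\le C(1+\int_0^tK_Q(s,s)\,ds)$ on bounded intervals, which excludes $T_*<\infty$.
\end{proof}

\section{The input to one neuron}\label{s:row}

Let $\rho\le T$ be a stopping time of the filtration of $X=(X^1,\dots,X^N)$, invariant under permutations of the neurons. We switch off all interactions at time $\rho$, which changes nothing on $[0,\rho]$. Let
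\[
a_j(t)=\frac{\sigma}{\sqrt N}f(X^j_t)\one_{t<\rho},\qquad a_j^*(t)=\sup_{s\le t}a_j(s),
\]
and let $\xi_i$ be the $i$th row of the matrix. Then $K_N(t,s)=a(t)\cdot a(s)$ before $\rho$, and
\begin{equation}\label{stopped}
dX^i_t=\big(-X^i_t+Jm_N(t)\one_{t<\rho}\big)dt+dU^i_t,\qquad dU^i_t=\xi_i\cdot a(t)\,dt+dB^i_t .
\end{equation}
We shall choose $\rho$ so that, for some constants $M,\gamma>0$ and all large $N$, one of the following bounds holds surely:
\begin{gather}
\sup_t|a(t)|^2\le M,\tag{A}\label{A}\\
\sum_ja_j^*(T)^2\le M\quad\text{and}\quad\sum_ja_j^*(T)^r\le N^{-\gamma}.\tag{B}\label{B}
\end{gather}
For fixed weights the interaction is bounded, so Girsanov's theorem applies to all the changes of drift below. The weights are part of the initial $\sigma$-field. We write $\PP^i$ for the law obtained by deleting $\xi_i\cdot a$ from the $i$th equation. Under $\PP^i$, the row $\xi_i$ is independent of $X$.

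\emph{The statements of this section are conditional on the rows not under consideration, and uniform in their values.}

\subsection{A tail bound}

\begin{lemma}\label{l:tail}
Assume \eqref{A}. Fix the value of one entry $\xi_{ij_0}$, or of none, and let $G=\sum_{j\ne j_0}\xi_{ij}a_j$. Uniformly in that value,
\[
\PP\Big(\int_0^TG_t^2\,dt>y\Big)\le C(\log y)^{-(r-2)/6},\qquad y\ge2 .
\]
In particular the laws of $X^i$ are tight in $C([0,T])$.
\end{lemma}

\begin{proof}
Suppose first that the entries are centred and sub-Gaussian with constant $L$. When $G$ is deleted from the drift, $\exp(G_t^2/4L^2M)$ has expectation at most $2$. The relative entropy of $\PP$ with respect to that law, up to time $t$, is $\frac12\int_0^t\E G_s^2\,ds$. The entropy inequality gives
\[
\E G_t^2\le4L^2M\Big(\log2+\frac12\int_0^t\E G_s^2\,ds\Big).
\]
Therefore
\begin{equation}\label{subg}
\E\int_0^TG_t^2\,dt\le Ce^{CL^2}.
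\end{equation}

In general, let $L$ be large and $\eta=L^{-(r-2)/3}$. Some interval of length $\eta$ in $[-2,2]$ contains $\xi$ with probability at least $\eta/10$. Merge this interval and $\{|x|>L\}$ into one cell. Let $\tilde\xi$ equal $\xi$ outside the cell, and the conditional mean of $\xi$ on the cell. The conditional variance on the cell is at most $\eta^2+CL^{2-r}/\eta\le C\eta^2$. The variable $\tilde\xi$ is centred and bounded by $L$.

Let $\tilde\PP$ be the joint law of the row and $X$ when the entries $\xi_{ij}$, $j\ne j_0$, are replaced by $\tilde\xi_{ij}$ in the drift. Let $\tilde G=\sum_{j\neq j_0}\tilde\xi_{ij}a_j$. Under $\tilde\PP$, the positions of the entries within the cell do not affect $X$, so $\tilde\E(G_t-\tilde G_t)^2\le C\eta^2$. The relative entropy of $\tilde\PP$ with respect to $\PP$ is thus at most $C\eta^2$. By Pinsker's inequality and \eqref{subg} applied to $\tilde G$,
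\[
\PP\Big(\int_0^TG_t^2\,dt>y\Big)\le C\eta+Ce^{CL^2}/y .
\]
Take $L^2=(\log y)/2C$.
\end{proof}

\subsection{Only finitely many large synaptic inputs}
A single neuron can start a cascade, so we need an estimate that holds for all rows at once. Let $\vartheta=(\log N)^{-2}$ and
\[
D_i(t)=\{j:|\xi_{ij}|\,a_j^*(t)>\vartheta\}.
\]

\begin{lemma}\label{l:jump}
Assume \eqref{B}. There are a constant $d$ and variables $V_i\ge1$, with all moments bounded uniformly in $N$, such that with probability $1-O(N^{-2})$
\begin{equation}\label{jump}
|D_i(T)|\le d,\qquad \Big\|X^i-\sum_{j\in D_i(T)}\xi_{ij}\,\I a_j\Big\|_T\le V_i .
\end{equation}
If $M\geq1$ and $T\le1/(48M)$, the moment bounds do not depend on $M$ or $T$ for $N$ large.
\end{lemma}

\begin{proof}
Drop the index $i$ from $D_i$ and $\xi_{ij}$. Let
\[
G_t=\sum_{j\notin D(t)}\xi_ja_j(t),\qquad Y_t=\int_0^tG_s^2\,ds .
\]
Let $\PP'$ be the law obtained by deleting only $G$ from the drift. Let $\mathcal D_t$ be generated by $X$ up to time $t$, the set $D(t)$ and the entries indexed by it. The density of $\PP'$ with respect to $\PP^i$ at time $t$ is $\mathcal D_t$-measurable. Hence, under $\PP'$ and given $\mathcal D_t$, the entries $\xi_j$, $j\notin D(t)$, are independent, each with the law of $\xi$ conditioned on $|\xi|a_j^*(t)\le\vartheta$.

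Let $u(x)=\PP(|\xi|x>\vartheta)$. By \eqref{B} and Markov's inequality, for large $N$,
\begin{equation}\label{usmall}
\sum_ju(a_j^*(T))\le\tfrac12N^{-\gamma/2},\qquad u(N^{-\gamma/r})\le\tfrac12N^{-\gamma/2}.
\end{equation}

\smallskip\noindent\textbf{The small inputs.}
Given $\mathcal D_t$, the terms of $G_t$ are bounded by $\vartheta$ and their second moments sum to at most $2M$. The absolute values of their means sum to at most $C\vartheta^{1-r}N^{-\gamma}\le\vartheta$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
\begin{equation}\label{cosh}
\E'\cosh(sG_t)\le e^{1+2Ms^2},\qquad 0\le s\le1/\vartheta .
\end{equation}
Suppose that an event $E$ is determined at a stopping time, and that on $E$ we have $Y\le y$ at that time. Girsanov's formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{cs}
\PP(E)\le e^{y/2}\,\PP'(E)^{1/2}.
\end{equation}

Let $n=\lceil48MT\rceil$, $h=T/n$ and $y_l=2^ly$, where $0<y\le(\log N)^2$. For $1\le l\le n$ let
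\[
E_l=\{Y_{(l-1)h}<y_{l-1},\ Y_{lh}\ge y_l\}.
\]
On $E_l$, the average of $G^2$ over $[(l-1)h,lh]$ is at least $y_l/2h$. The function $x\mapsto\cosh(s\sqrt x)$ is convex. Jensen's inequality and \eqref{cosh}, with $s=(y_l/2h)^{1/2}/4M=O(\log N)$, yield
\[
\PP'(E_l)\le2e^{1-y_l/(16Mh)}\le2e^{1-3y_l}.
\]
The event $E_l$ is determined when $Y$ first reaches $y_l$, so \eqref{cs} gives $\PP(E_l)\le3e^{-y_l}$. If $Y_T\ge y_n$, then one of the $E_l$ occurs. Thus
\begin{equation}\label{Ytail}
\PP(Y_T\ge2^ny)\le3ne^{-y},\qquad 0<y\le(\log N)^2 .
\end{equation}

\smallskip\noindent\textbf{The number of large inputs.}
Let $s=N^{\gamma/2}$. By \eqref{usmall} there is a function $g\ge0$ with $\E g(\xi)=1$ that equals $s$ on $\{|x|N^{-\gamma/r}>\vartheta\}$. This set contains every entry indexed by $D(T)$. Conditioning on $\mathcal D_T$, with $u_j=u(a_j^*(T))$,
\[
1=\E'\prod_jg(\xi_j)=\E'\Big[s^{|D(T)|}\prod_{j\notin D(T)}\frac{1-su_j}{1-u_j}\Big]\ge\frac12\,\E's^{|D(T)|}.
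\]
Hence $\PP'(|D(T)|>d)\le2N^{-\gamma d/2}$. By \eqref{cs} and \eqref{Ytail} with $y=2\log N$,
\[
\PP(|D(T)|>d)\le3nN^{-2}+2N^{2^n-\gamma d/4},
\]
which is $O(N^{-2})$ for $d$ large.

Finally set
\[
V_i=1+|X^i_0|+2\|B^i\|_T+|J|T\sqrt M/\sigma+\big(T\min(Y_T,2^n(\log N)^2)\big)^{1/2}.
\]
The moment bounds follow from \eqref{Ytail}, where $n=1$ if $T\le1/(48M)$. Solving \eqref{stopped} gives \eqref{jump}, because the indices of $D(T)$ contribute at most $d\vartheta\le1$ before they enter $D(t)$.
\end{proof}

\subsection{Comparison with Gaussian rows}
The idea of applying Lindeberg's method to the Girsanov density comes from \cite{DLZ}.

\begin{lemma}\label{l:tv}
Assume \eqref{B}. Replacing a fixed number of rows by standard Gaussian rows changes the law of $X$ by $o(1)$ in total variation.
\end{lemma}

\begin{proof}
It is enough to replace row $i$. On $\R\times L^2([0,T])$ let $F(x,g)=\exp(x-\frac12\|g\|^2)$ and $v_j=(\int_0^Ta_j\,dU^i,\,a_j)$. The density of the law of $X$ with respect to its law under $\PP^i$ is the average of $F(\sum_j\xi_{ij}v_j)$ over the row. Call it $Z$, and $Z^{\rm g}$ for a Gaussian row.

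Multiply $F$ by a smooth radial cutoff, with values in $[0,1]$ and equal to $1$ on the ball of radius $L$. The result $F_L$ has bounded derivatives up to order three. Exchanging the entries one at a time changes the average of $F_L$ by at most $C_L\sum_j\|v_j\|^r$. Since $F\ge F_L$,
\[
\E^i(Z^{\rm g}-Z)_+\le\PP^{\rm g}\Big(\Big\|\sum_j\xi_{ij}v_j\Big\|>L\Big)+C_L\,\E^i\sum_j\|v_j\|^r,
\]
where $\PP^{\rm g}$ is the law with a Gaussian row. The last term is $O(N^{-\gamma})$ by the Burkholder--Davis--Gundy inequality. With $G=\xi_i\cdot a$, the vector in the first term is $(\int G\,dB^i+\int G^2dt,\,G)$. That term is therefore $O(1/L)$ by \eqref{subg}. Let $N\to\infty$, then $L\to\infty$.
\end{proof}

\section{Identification of the limit up to a stopping time}\label{s:ident}

Let $\omega_N(h)=\sup\{|a(t)-a(s)|:|t-s|\le h,\ s,t<\rho\}$.

\begin{proposition}\label{p:gauss}
Assume \eqref{B} and
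\begin{equation}
\lim_{h\to0}\limsup_{N}\E\,\omega_N(h)^2=0.\tag{C}\label{C}
\end{equation}
Stop all paths at time $\rho$. Then the bounded Lipschitz distance between $\hat\mu_N$ and $Q^{\theta_N}$ tends to $0$ in probability.
\end{proposition}

\begin{proof}
Define $A_t$ and $\tilde a$ by \eqref{H}, and set
\[
\hat\xi_i(t)=(\mathrm{Id}+A_t)^{-1}\int_0^ta\,dU^i,\qquad W^i_t=U^i_t-\int_0^ta(s)\cdot\hat\xi_i(s)\,ds .
\]
These are functionals of $X$. It\^o's formula gives $d\hat\xi_i=\tilde a\,dW^i$, so
\begin{equation}\label{innov}
dU^i_t=\Big(a(t)\cdot\int_0^t\tilde a\,dW^i\Big)dt+dW^i_t .
\end{equation}
This filtering identity is the one used in \cite{AH}.

Suppose that the rows in a finite set $S$ are Gaussian, and fix the others. By Bayes' formula, $\hat\xi_i(t)$ is the conditional mean of $\xi_i$ given $X$ up to time $t$, for $i\in S$. By L\'evy's characterisation, the $W^i$, $i\in S$, are then independent Brownian motions in the filtration of $X$. For the original rows, Lemma~\ref{l:tv} gives:
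\begin{equation}\label{indep}
\begin{gathered}
\text{given the other rows, }(X^i_0,W^i)_{i\in S}\text{ converges in total variation}\\
\text{to an i.i.d.\ family with law }\mu_0\otimes\text{Wiener}.
\end{gathered}
\end{equation}
Taking $|S|=2$ shows that the empirical measure of the $(X^i_0,W^i)$ converges to $\mu_0\otimes\text{Wiener}$.

Let $\underline s=h\lfloor s/h\rfloor$. Define $X^{\theta,h}$ by replacing $H_K(t,s)$ with $H_K(t,\underline s)$ in \eqref{Xtheta}. The stochastic integral is now a finite sum. So $X^{\theta,h}$ is Lipschitz in $(X_0,W)$ for bounded $\theta$, and Lipschitz in $\theta$ when $\theta$ and $W$ are bounded.

Before $\rho$ we have $|\tilde a(s)-\tilde a(\underline s)|\le\omega_N(h)+Ch$. Apply Doob's inequality in \eqref{innov} with a Gaussian row $i$, and then Lemma~\ref{l:tv}. This shows that
\begin{equation}\label{disc}
\|X^i-X^{\theta_N,h}(X^i_0,W^i)\|_\rho\to0
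\end{equation}
in probability, as $N\to\infty$ and then $h\to0$. For fixed $h$, the uniform Lipschitz bound shows that the empirical measure of the $X^{\theta_N,h}(X_0^i,W^i)$ is within $o(1)$ of the law of $X^{\theta,h}$, evaluated at $\theta=\theta_N$. By It\^o's isometry, this law is within $C(\omega_N(h)+h)$ of $Q^{\theta_N}$. Exchangeability and \eqref{disc} finish the proof.
\end{proof}

Now let $M_0=1+\E_Q\|f(X)\|_T^r$ and
\[
\tau=T\wedge\inf\Big\{t:\frac1N\sum_j\|f(X^j)\|_t^r\ge M_0\Big\}.
\]
For $\rho=\tau$, condition \eqref{B} holds with $M=\sigma^2M_0^{2/r}$ and any $\gamma<r/2-1$. Condition \eqref{C} follows from exchangeability, the tightness of $X^1$, and the bound on the $r$th moment. Let $\bar X^i=X^{\theta_Q}(X^i_0,W^i)$.

\begin{proposition}\label{p:ident}\hfill
\begin{enumerate}
\item[(a)] $\|\theta_N-\theta_Q\|_\tau\to0$ in probability.
\item[(b)] $\|X^i-\bar X^i\|_\tau\to0$ in probability, and any fixed number of the $\bar X^i$ are asymptotically independent with law $Q$.
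\item[(c)] For every $L$, $\ \PP\big(\tau<T,\ N^{-1}\sum_j\|f(X^j)\|_\tau^\alpha\le L\big)\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
With high probability $\tau>0$. Then $\|f(x)\|_\tau$ has a bounded $r$th moment under both measures of Proposition~\ref{p:gauss}. Since $r>2$, truncation gives $\|\theta_N-\Lambda\theta_N\|_\tau\to0$. Now \eqref{lip} and Gronwall's lemma give (a). Statement (b) follows from (a), \eqref{disc} and \eqref{indep}.

By (b), $N^{-1}\sum_j(\|f(X^j)\|_\tau\wedge L')^r\le M_0-1+o(1)$ for each $L'$. On the event in (c), removing the truncation adds at most $L(L')^{r-\alpha}$, which is less than $1/2$ for $L'$ large. This contradicts the definition of $\tau$ when $\tau<T$.
\end{proof}

\begin{remark}\label{r:cond}
The proof of (b) uses only Lemma~\ref{l:tv} and the smallness in probability of $\omega_N(h)$ and $\|\theta_N-\theta_Q\|_\tau$. It therefore remains valid conditionally on information $\cS$ about the weights, for an $\cS$-measurable set of neurons of bounded size. It suffices that, given $\cS$, their rows be independent of the others and within $o(1)$ of their original law in total variation.
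\end{remark}

\section{Cascades and proof of Theorem~\ref{t:univ}}\label{s:cascade}

In this section $x^\alpha\PP(\xi>x)\to c\in[0,\infty)$. Set
\[
\bar c=c\sigma^\alpha,\qquad q=p\alpha=4p-2,\qquad b=1/q,\qquad w_{ij}=\sigma(\xi_{ij})_+N^{-1/\alpha}.
\]
The value of $\alpha$ enters through the identities $pb=1/\alpha$ and $b+1/2=2/\alpha$. They give
\[
\sigma(\xi_{ij})_+/\sqrt N=w_{ij}N^{b-pb}.
\]
We also have $N\PP(w_{ij}>x)\le Cx^{-\alpha}$ and $N\PP(w_{ij}>x)\to\bar cx^{-\alpha}$ for all $x>0$.

Define the \emph{level} of neuron $i$ by $y_i(t)=N^{-b}(1+\|(X^i)_+\|_t)$. Apply Lemma~\ref{l:jump} with $\rho=\tau$. There is a constant $C_1$ such that, with high probability,
\begin{equation}\label{level}
y_i(t)\le\max\Big(4V_iN^{-b},\ C_1\max_jw_{ij}\,y_j(t)^p\Big)\qquad\text{for all $i$ and all }t\le\tau .
\end{equation}

\subsection{The forest of strong synapses}
Fix $z_0,w_0>0$ and $k\ge0$. An edge $j\to o$ is a \emph{seed} if $z_o:=w_{oj}N^{-1/\alpha}>z_0$. We call $o$ a \emph{root} and $j=j(o)$ its \emph{source}. Roots have depth $0$. For $l<k$, the children of a vertex $v$ of depth $l$ are the neurons $i$ with $w_{iv}>w_0$. Let $\cP$ be the set of vertices of depth at most $k$. Let $\cS$ be the $\sigma$-field generated by the positions and values of the edges used.

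By the Poisson approximation of binomial laws, $|\cP|$ is tight. With high probability no vertex is found twice, the sources are distinct, and none of them lies in $\cP$. The weighted forest converges in law. In the limit, the seed values and the weights leaving each vertex are independent Poisson processes with intensity
\begin{equation}\label{ppp}
\bar c\,\alpha x^{-\alpha-1}dx,
\end{equation}
restricted to $x>z_0$ and $x>w_0$ respectively.

Given $\cS$, the other entries are independent, each conditioned to lie below a threshold. In each row, the conditioning event has probability $1-O((1+|\cP|)/N)$. We can therefore apply Lemma~\ref{l:tail} and Remark~\ref{r:cond} given $\cS$.

The next lemma says that a breakdown must pass through $\cP$. We write $|v|$ for the depth of $v$.

\begin{lemma}\label{l:contain}
For every $\delta>0$ there is $\varepsilon_0>0$ such that the following holds for all small $z_0$ and all $k,w_0$. Let $(\bar y_v)_{v\in\cP}$ be $\cS$-measurable and bounded in probability, and let
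\[
\Xi=\sum_{|v|=k}\bar y_v^{\,q}+w_0^{q-\alpha}\sum_{|v|<k}\bar y_v^{\,pq}.
\]
Then
\[
\limsup_N\PP\big(\tau<T,\ \Xi\le\varepsilon_0,\ y_v(\tau)\le\bar y_v\text{ for all }v\in\cP\big)\le\delta .
\]
\end{lemma}

\begin{proof}
\textbf{Sums over paths.}
For a cap $\ell>0$, integrating the tail of $w=w_{ij}$ gives
\begin{equation}\label{step}
N\,\E\min(\ell,C_1wy^p)^q\le\beta(\ell)\,y^q,\qquad \beta(\ell)=C\ell^{q-\alpha}.
\end{equation}
Likewise $N\E[w^q;w\le u]\le Cu^{q-\alpha}$. Take $\ell$ small enough that $\beta(\ell)\le1/2$.

Given a path $i_0\to\dots\to i_n$ and a starting value $x_0=y$, set
\[
x_l=\min(\ell,\ C_1w_{i_li_{l-1}}x_{l-1}^p).
\]
Let $S_j(y,u)$ be the sum of $x_n^q$ over all self-avoiding paths from $j$ with $n\ge1$ and $w_{i_1j}\le u$. This sum is nondecreasing in $y$ and does not involve row $j$. Summing a geometric series gives
\begin{equation}\label{paths}
\E S_j(y,\infty)\le y^q,\qquad \E S_j(y,u)\le Cu^{q-\alpha}y^{pq}.
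\end{equation}

The moments of $V_j$ are bounded given the rows other than $j$. Decompose according to the integer part of $V_j$. Since $(q-\alpha)/\alpha=p-1$ and $bpq=p$, we get
\[
\E\sum_jS_j\big(4V_jN^{-b},z_0N^{1/\alpha}\big)\le CN\,z_0^{q-\alpha}N^{p-1}N^{-p}=Cz_0^{q-\alpha}.
\]
Call the random sum on the left $\Sigma_1$. Let $\Sigma_2$ be the sum of $x_n^q$ over self-avoiding paths that start at some $v\in\cP$ with value $\bar y_v$ and then avoid $\cP$. If $|v|<k$, the first weight of such a path is at most $w_0$. The conditioning on $\cS$ makes the entries stochastically smaller, so \eqref{paths} gives $\E[\Sigma_2\mid\cS]\le C\Xi$.

\smallskip\noindent\textbf{Cycles.}
Call a simple cycle, possibly a loop, \emph{bad} if for some $\ell'\in\{\ell,\ell/2,\ell/4,\dots\}$ the recursion with cap $\ell'$, started at one of its vertices with value $\ell'$, returns with a value at least $\ell'/2$. By \eqref{step}, a bad cycle exists with probability at most
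\[
2^q\sum_{\ell'}\sum_{n\ge1}\beta(\ell')^n\le C\ell^{q-\alpha}.
\]
Choose $\ell$ so that this is at most $\delta/2$. Then choose $z_0$ and $\varepsilon_0$ so that
\[
\PP(\Sigma_1+\Sigma_2\ge\ell^q,\ \Xi\le\varepsilon_0)\le\delta/2 .
\]

\smallskip\noindent\textbf{Conclusion.}
With high probability \eqref{level} holds and $\max_i4V_iN^{-b}<\ell$. Assume in addition that there is no bad cycle, that $\Sigma_1+\Sigma_2<\ell^q$, and that $y_v(\tau)\le\bar y_v$ on $\cP$.

Let $t\le\tau$ be a time at which all levels outside $\cP$ are at most $\ell$. Call $i\notin\cP$ \emph{regular} if $y_i(t)\le4V_iN^{-b}$. By \eqref{level}, any other $i\notin\cP$ has a parent $j$ with $y_i(t)\le C_1w_{ij}y_j(t)^p$. Follow the parents from $i$ until reaching a regular vertex or a vertex of $\cP$. A repetition is impossible: it would produce a bad cycle, by starting at the vertex of highest level on the cycle. No edge entering a vertex outside $\cP$ is a seed. Hence $y_i(t)^q$ is bounded by a term of $\Sigma_1+\Sigma_2$ whose path ends at $i$.

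It follows that all levels outside $\cP$ are strictly less than $\ell$ at time $t$. By continuity this remains true up to $\tau$. Since $N^{bq}=N$,
\[
\frac1N\sum_i\|f(X^i)\|_\tau^\alpha\le C\sum_iy_i(\tau)^q\le C\Big(\frac1N\sum_i(4V_i)^q+\ell^q+\sum_{v\in\cP}\bar y_v^{\,q}\Big).
\]
The right-hand side is bounded in probability, and Proposition~\ref{p:ident}(c) finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:univ}}
If $c=0$, then $\cP$ is empty with high probability, whatever $z_0$. Lemma~\ref{l:contain} gives $\PP(\tau=T)\to1$. The theorem follows from parts (a) and (b) of Proposition~\ref{p:ident}.\qed

\section{The breakdown time}\label{s:critical}

We now assume that $f(x)\sim x^p$. Let
\[
\rho=T\wedge\inf\{t:K_N(t,t)\ge M_1\},
\]
so that \eqref{A} holds. For $M_1$ large, Proposition~\ref{p:ident}(a) gives $\tau\le\zeta^\varepsilon_N\le\rho$ with high probability. The same holds with $\zeta_N^\varepsilon$ replaced by the hitting time, capped at $T$, of any level in $(\sup_{t\le T}K_Q(t,t),M_1]$. For part (i) of Theorem~\ref{t:crit} it is thus enough to find the limit law of $\tau$ and to show that $\rho-\tau\to0$. For part (ii) it is enough to show that $\rho\to0$.

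\subsection{Three lemmas}
We use the following fact twice. If $0<\omega\le1$ and $x_l\ge\omega8^{-l}x_{l-1}^p$ for $l\ge1$, then
\begin{equation}\label{rec}
x_l\ge(c_\omega x_0)^{p^l},\qquad c_\omega=\prod_{l\ge1}(\omega8^{-l})^{p^{-l}}>0 .
\end{equation}

\begin{lemma}\label{l:psi}
For $\delta\in(0,1)$ there are $\eta>0$ and $k_0$ such that $\Psi^k_{t+2\delta}\ge(1+\eta)\Psi^k_t$ for all continuous paths, all $k\ge k_0$ and all $t\le T-2\delta$.
\end{lemma}

\begin{proof}
The function $e^s\varphi_k(s)$ is nondecreasing. So $\varphi_k\ge x_0:=\|\varphi_k\|_t/e$ on an interval $[s,s+\delta]$ with $s\le t$. By induction, $\varphi_{k+l}\ge x_l$ on $[s+\delta-2^{-l}\delta,\,s+\delta]$, where $x_l=e^{-1}\delta2^{-l}x_{l-1}^p$. By \eqref{rec} there is $c_0>0$, depending only on $\delta$ and $p$, such that
\begin{equation}\label{psi}
\Psi_{t+\delta}\ge c_0^{\,p^{-k}}\,\Psi^k_t\qquad\text{for all }k .
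\end{equation}

Suppose that $\Psi_t>0$ and let $g_k=\varphi_k/\Psi_t^{p^k}$. Then $g_{k+1}=\I(g_k^p)$ and $\|g_k\|_t\ge1$. Let $x=2/c_0$. If $\|g_k\|_t\le x$ for all $k<n$, then $\|g_n\|_t\le x(x^{p-1}T)^n/n!$. This is less than $1$ for some $n=n(\delta,p,T)$. Hence $\|g_k\|_t>x$ for some $k<n$, and \eqref{psi} gives $\Psi_{t+\delta}\ge2^{p^{-n}}\Psi_t$. This inequality is trivial when $\Psi_t=0$. Applying it at time $t+\delta$,
\[
\Psi^k_{t+2\delta}\ge\Psi_{t+2\delta}\ge2^{p^{-n}}\Psi_{t+\delta}\ge2^{p^{-n}}c_0^{\,p^{-k}}\Psi_t^k .\qedhere
\]
\end{proof}

Under $Q$, the variable $X_s$ has full support for $s>0$. By \eqref{psi} with $k=0$ and the bound $\Psi_t\le\|f(X)\|_t$, we get $0<\E_Q\Psi_t^\alpha<\infty$ for $0<t\le T$. So the probability in \eqref{law} lies in $(0,1)$.

Next consider the infinite tree in which the weights leaving each vertex form a Poisson process with intensity \eqref{ppp}, where $\bar c>0$. It is the Poisson weighted tree familiar from heavy-tailed random matrices \cite{BCC}. If the path from the root to $v$ has weights $w_1,\dots,w_l$, let $\Pi_v=\prod_{n=1}^lw_n^{p^{-n}}$. Set
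\[
R_k=\max_{|v|=k}\Pi_v,\qquad Z_k=\Big(\sum_{|v|=k}\Pi_v^{qp^k}\Big)^{1/(qp^k)} .
\]
The logarithm of $\Pi_v$ is a discounted branching random walk in the sense of Athreya \cite{At}.

\begin{lemma}\label{l:tree}
The $Z_k$ are finite, $Z_k/R_k\to1$ in probability, and $R_k$ converges in law to a positive variable $R$ with $\bar c\,\E R^\alpha=\kappa$.
\end{lemma}

\begin{proof}
Decompose the tree at the root. Then $R_{k+1}^p$ is the maximum of the points $w_iR_k^{(i)}$, and $Z_{k+1}^p$ is the $\ell^{qp^k}$ norm of the points $w_iZ_k^{(i)}$. Multiplying the points of \eqref{ppp} by i.i.d.\ marks multiplies the intensity by the $\alpha$th moment of the marks.

Let $\kappa_k=\bar c\,\E R_k^\alpha$ and $\kappa_k'=\bar c\,\E Z_k^\alpha$. Let $E_1<E_2<\cdots$ be a standard Poisson process. We obtain the identities in law
\[
R_{k+1}^\alpha=(\kappa_k/E_1)^{1/p},\qquad Z_{k+1}^\alpha=\big(\kappa_k'\,\|(1/E_i)_i\|_{\ell^{p^{k+1}}}\big)^{1/p}.
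\]
These norms decrease to $1/E_1$. The first one has a finite moment of order $1/p$, because $\sum_iE_i^{-p}$ is stable with index $1/p>1/p^2$. So both $\kappa_k$ and $\kappa_k'$ satisfy a recursion $x_{k+1}=\bar c\,g_k\,x_k^{1/p}$ with $g_k\to\Gamma(1-1/p)$. Taking logarithms shows that both converge to $\kappa$. This gives the limit of $R_k$. Since $Z_k\ge R_k$ and $\E(Z_k^\alpha-R_k^\alpha)\to0$, it also gives $Z_k/R_k\to1$.
\end{proof}

The last lemma shows that a neuron which stays at a high level causes a breakdown.

\begin{lemma}\label{l:ignite}
Assume $c>0$. For $\delta,\delta'\in(0,1)$ there is $x_0$, independent of $z_0$, $w_0$ and $k$, with the following property. Let $v$ be an $\cS$-measurable vertex of depth $k$. With conditional probability at least $1-\delta'-o(1)$, there is no interval $[s,s+\delta]\subset[0,\rho)$ on which $X^v\ge x_0N^b$.
\end{lemma}

\begin{proof}
Let $n=\lceil\log_p\log_2N\rceil$. Choose disjoint $\cS$-measurable blocks of neurons outside $\cP$, of sizes $\lfloor2^{-l-1}N\rfloor$ for $1\le l\le n$. Put $v_0=v$, and let $v_l$ maximise $w_{iv_{l-1}}$ over $i$ in block $l$. Call this maximum $w_l$.

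For fixed $\omega>0$, the numbers $\omega4^{-l}N^{1/\alpha}$ tend to infinity uniformly in $l\le n$. Hence, for large $N$,
\[
\PP(w_l<\omega4^{-l}\mid\cS)\le\exp\big(-c'2^{-l}(4^l/\omega)^\alpha\big),
\]
where $c'>0$ depends only on $\sigma$ and the law of $\xi$. Choose $\omega\le1$ so that these bounds sum to at most $\delta'$.

The choice of $v_l$ examines only one entry of its row. Apply Lemma~\ref{l:tail} to the other entries, with $y=N^b$. Since $n(\log N)^{-(r-2)/6}\to0$, with high probability
\[
X^{v_l}=w_lN^{b-pb}\,\I f(X^{v_{l-1}})+O(N^{b/2})\qquad\text{on }[0,\rho)
\]
for all $l\le n$ such that $w_l>0$.

Suppose that $X^v\ge x_0N^b$ on $[s,s+\delta]\subset[0,\rho)$. Define $x_l=(\omega\delta/4e)8^{-l}x_{l-1}^p$. By \eqref{rec}, we can choose $x_0$ so that $x_l\ge2^{p^l}$ for all $l$. We have $f(x)\ge x^p/2$ for large $x$. By induction, $X^{v_l}\ge x_lN^b$ on $[s+\delta-2^{-l}\delta,\,s+\delta]$. Thus $X^{v_n}_{s+\delta}\ge N$ and $K_N(s+\delta,s+\delta)>M_1$, which contradicts $s+\delta<\rho$.
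\end{proof}

\subsection{Proof of Theorem~\ref{t:crit}(i)}
Define $\Pi_v$ in the finite forest $\cP$ as in the infinite tree. Let $R_o$ be the maximum of $\Pi_v$ over the descendants of $o$ at depth $k$. Maxima over empty sets are $0$.

Apply Lemma~\ref{l:tail} to the rows of the sources and of $\cP$. The paths of the sources are tight. Each vertex of $\cP$ receives a tight input apart from that of its parent or source. Moreover, $N^{-pb}f(N^bx)\to x_+^p$ locally uniformly. By induction on the depth, if $v$ has depth $l$ and root $o$, then
\begin{equation}\label{profile}
\big\|N^{-b}X^v-(z_o\Pi_v)^{p^l}\varphi_l\big\|_\rho\to0\quad\text{in probability},
\end{equation}
where $\varphi_l$ is computed from the path $X^{j(o)}$ by \eqref{phi}. Let
\[
\Phi_N(t)=\max_o\ z_oR_o\,\Psi^k_t(X^{j(o)}).
\]

Fix $\delta\in(0,1)$. Take $\eta$ from Lemma~\ref{l:psi}, and $\eta'\in(0,\delta/2)$ with $(1-\eta')(1+\eta)\ge1+\eta'$. We take $z_0$ small, then $k$ large, then $w_0$ small. We claim that, with probability at least $1-4\delta-o(1)$, both of the following hold:
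\begin{align}
&\Phi_N(t)<1+\eta'\quad\text{whenever }t+\delta<\rho,\label{low}\\
&\Phi_N(\tau)>1-\eta'\quad\text{if }\tau<T.\label{up}
\end{align}

\smallskip\noindent\textbf{Proof of \eqref{low}.}
For each root, apply Lemma~\ref{l:ignite} to a vertex that attains $R_o$. The mean number of roots tends to $\bar cz_0^{-\alpha}$. So we can choose $\delta'$, independently of $k$ and $w_0$, to make the total failure probability at most $\delta$.

Suppose that $\Phi_N(t)\ge1+\eta'$. For one of these vertices, the profile in \eqref{profile} reaches $(1+\eta')^{p^k}$ at some time $s\le t$. It stays above $e^{-1}(1+\eta')^{p^k}$ on $[s,s+\delta]$. This exceeds $2x_0$ for $k$ large, and so $\rho\le t+\delta$.

\smallskip\noindent\textbf{Proof of \eqref{up}.}
Choose $L$ so that $\|f(X^{j(o)})\|_\rho\le L$ for all roots with probability at least $1-\delta$. Set
\[
\bar y_v=2(z_o\Pi_vL)^{p^{|v|}}\quad\text{if }|v|<k,\qquad
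\bar y_v=2\big((1-\eta')\Pi_v/R_o\big)^{p^k}\quad\text{if }|v|=k .
\]
On that event, if $\Phi_N(\tau)\le1-\eta'$, then \eqref{profile} gives $y_v(\tau)\le\bar y_v$ on $\cP$ with high probability.

Let $N\to\infty$, then $w_0\to0$. The second term of $\Xi$ vanishes because $Z_0,\dots,Z_{k-1}$ are finite. The first converges in law to
\[
2^q\sum_o\big((1-\eta')Z_k^{(o)}/R_k^{(o)}\big)^{qp^k},
\]
a sum over a Poisson number of independent trees. By Lemma~\ref{l:tree}, it tends to $0$ in probability as $k\to\infty$. So we can arrange that $\limsup_N\PP(\Xi>\varepsilon_0)\le\delta$. Lemma~\ref{l:contain} now gives \eqref{up}.

\smallskip\noindent\textbf{The two stopping times agree.}
Suppose that $\rho>\tau+3\delta$. Then \eqref{up} and Lemma~\ref{l:psi} give $\Phi_N(\tau+2\delta)\ge1+\eta'$, which contradicts \eqref{low}. Hence $\rho-\tau\to0$ in probability.

\smallskip\noindent\textbf{The limit law.}
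Define $\bar\Phi_N$ like $\Phi_N$, with $\bar X^{j(o)}$ in place of $X^{j(o)}$. By Remark~\ref{r:cond}, $\|\Phi_N-\bar\Phi_N\|_\tau\to0$ in probability. The paths $\bar X^{j(o)}$ are asymptotically i.i.d.\ with law $Q$ and independent of the forest. For $t<T$, \eqref{up} and \eqref{low} give
\begin{align*}
\PP(\tau\le t)&\le\PP(\bar\Phi_N(t)>1-\delta)+4\delta+o(1),\\
\PP(\tau>t+\delta)&\le\PP(\bar\Phi_N(t)\le1+\delta)+4\delta+o(1).
\end{align*}
As $N\to\infty$ and then $w_0\to0$, the probability that $\bar\Phi_N(t)\le x$ tends to the Poisson void probability
\[
\exp\Big(-\bar c\,\E\min\big(z_0^{-\alpha},\,(R_k\Psi^k_t/x)^\alpha\big)\Big).
\]
Here $R_k$ is independent of the path, which has law $Q$. Let $k\to\infty$ and then $z_0\to0$. By Lemma~\ref{l:tree}, the limit is $\exp(-\kappa x^{-\alpha}\E_Q\Psi_t^\alpha)$. Letting $\delta\to0$ shows that $\PP(\tau>t)$ converges to \eqref{law} at every continuity point.\qed

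\subsection{Proof of Theorem~\ref{t:crit}(ii)}
Choose $x_1$ in the support of $\mu_0$ and $\eta>0$ such that $f\ge\eta$ on $[x_1-2\eta,x_1+2\eta]$. Fix $\delta\in(0,1)$ and $n,z>0$. Since $c=\infty$, we have $N^2\PP(w_{ij}>zN^{1/\alpha})\to\infty$. Mark each edge with $w_{ij}>zN^{1/\alpha}$ independently, with a probability that makes the expected number of marked edges equal to $n$.

Use the marked edges as seeds, with $k=0$. Given their positions and values, each other entry is conditioned on an event of probability $1-n/N^2$. So Lemmas~\ref{l:tail} and \ref{l:ignite} apply as before, with constants independent of $z$.

For $n$ large, with probability at least $1-\delta-o(1)$ some source starts within $\eta$ of $x_1$. By Lemma~\ref{l:tail} there is $t_0\in(0,\delta)$, independent of $z$, such that with probability at least $1-\delta-o(1)$ no source moves by more than $\eta$ before $t_0$. The root of that source then satisfies
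\[
X^o\ge N^b\big(z\eta t_0e^{-2}-o(1)\big)\quad\text{on }[t_0,t_0+\delta]\cap[0,\rho).
\]
Apply Lemma~\ref{l:ignite} with $\delta'=\delta/n$, and take $z$ large. We obtain $\limsup_N\PP(\rho>2\delta)\le3\delta$.\qed

\section{A special distribution of weights: proof of Theorem~\ref{t:weak}}\label{s:example}

We construct weights for which the cascades stop after exactly $k$ steps, at the size where they add a term of order one to $K_N$.

\smallskip\noindent\textbf{The distribution.}
For an integer $k\ge1$ and a small $\epsilon>0$, let
\[
e_k=\frac{1-\epsilon}{2p}>b,\qquad e_l=b+p^{l-k}(e_k-b)\quad(0\le l\le k).
\]
Then $e_{l+1}=b-pb+pe_l$. As $k\to\infty$, $\frac12+e_0\to2/\alpha$. We can therefore choose $k$ large, then $\epsilon$ small, so that
\begin{equation}\label{param}
\alpha'(\tfrac12+e_0)+(2k+1)\epsilon<2,\qquad (2k+1)\epsilon<\tfrac14,\qquad k\epsilon<p(e_k-e_{k-1}).
\end{equation}
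Take integers $N_n$ with $\log N_{n+1}\ge N_n$. For each $n$, give $\xi$ two atoms:
\[
N_n^{1/\alpha}\ \text{ with mass }N_n^{-1-2\epsilon},\qquad
N_n^{1/2+e_0}\ \text{ with mass }N_n^{-2+(2k+1)\epsilon}.
\]
Their total contribution to $\E|\xi|^{\alpha'}$ is finite, and small if $N_1$ is large. Put the remaining mass on two points of $[-2,2]$ so that the mean is $0$ and the variance is $1$.

Let $N=N_n$. Call the edges carrying the two atoms of index $n$ \emph{strong edges} and \emph{seeds} respectively. With high probability all other entries are at most $\log N$ in absolute value.

Consider the walks made of a seed followed by $l$ strong edges. Call their endpoints \emph{descendants} of depth $l$. The first two moments show that, with high probability, the number of such walks is $(1+o(1))N^{(2k-2l+1)\epsilon}$ for $l\le k$, and zero for $l=k+1$. Except with probability $O(N^{2(2k+1)\epsilon-1})+o(1)$, distinct walks have distinct endpoints and no source is a descendant.

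\smallskip\noindent\textbf{The dynamics.}
Let $\rho$ be the first time, capped at $T$, at which $\sum_j(a_j^*)^2$ reaches $M$ or $\max_ja_j^*$ reaches $N^{-\epsilon/4}$. Then \eqref{B} holds. With high probability, the sets $D_i(T)$ of Lemma~\ref{l:jump} contain only strong edges and seeds, and $\max_iV_i=N^{o(1)}$.

A neuron that is not a descendant receives no seed, and receives strong edges only from other non-descendants. Those edges have weights of order $N^{b-pb}$. By \eqref{jump} and continuity, $\|X^i\|_\rho\le V_i+1$ for all non-descendants. By induction on $l$, a descendant $v$ of depth $l$ satisfies
\[
X^v=\sigma^{1+p+\dots+p^l}N^{e_l}\big((1+o(1))\varphi_l+o(1)\big)\quad\text{on }[0,\rho],
\]
uniformly in $v$, where $\varphi_l$ is computed from the path of its source.

By \eqref{param}, the descendants of depth less than $k$ contribute $o(1)$ to $\sum_j(a_j^*)^2$. For those of depth $k$,
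\begin{equation}\label{last}
a_v=C N^{-\epsilon/2}\big((1+o(1))\varphi_k^p+o(1)\big)\quad\text{on }[0,\rho).
\end{equation}
The function $\varphi_k^p$ and its Lipschitz constant are bounded by a polynomial in $V_j$, where $j$ is the source. The existence of a walk from $j$ does not involve row $j$. So the sum of any such polynomial over the descendants of depth $k$ has expectation $O(N^\epsilon)$.

This has two consequences. First, \eqref{C} holds: use \eqref{last} for the descendants, and tightness with uniform integrability for the other neurons. Second, with high probability $\sum_ja_j^*(T)^2$ is bounded by a variable of expectation at most $C_0$. By the last statement of Lemma~\ref{l:jump}, $C_0\ge1$ can be taken independent of $M\ge1$ when $T\le1/(48M)$.

Take $M=4C_0$. We may assume $T\le1/(48M)$, since convergence on an interval implies convergence on shorter ones. As $\max_ja_j^*\le N^{-\epsilon/2+o(1)}$, we get $\liminf_n\PP(\rho=T)\ge3/4$.

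\smallskip\noindent\textbf{The contradiction.}
Suppose that $\hat\mu_N\to Q$ in probability, and work on $\{\rho=T\}$. The non-descendants have bounded moments, and the descendants are a vanishing fraction of the network. Hence $m_N\to m_Q$ and
\[
K_N(t,s)=K_Q(t,s)+\sum_{|v|=k}a_v(t)a_v(s)+o(1).
\]
The variance of $X_T$ under $Q^{\theta_N}$ therefore exceeds its variance under $Q$ by
\[
\sum_{|v|=k}\big(\I a_v(T)\big)^2+o(1).
\]
By \eqref{last} and $\inf f>0$, this is bounded below by a positive constant. On the other hand, Proposition~\ref{p:gauss} gives $Q^{\theta_N}\to Q$. These laws have bounded moments of all orders, so their variances converge. This is a contradiction.\qed

\end{document}
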